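# MODEL-SET IDENTIFICATION OF LINEAR PLANTS WITHOUT A BOUND ON THEIR MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a linear plant in steady state, a model set with a finite-sample guarantee is obtained with no prior bound on the memory, the gain, or the noise level. The largest residual of any nominal model is enlarged by a margin read from the Fourier transform of the $N$ data. The resulting bound is violated with probability $O(\varepsilon+N^{-1/2})$, uniformly over all impulse responses and noise spectra. The margin tends to zero whenever the spectra are bounded, and its leading order $1/(\varepsilon\sqrt N)$ is minimax optimal. Once bilinear plants are admitted, no valid margin tends to zero. The same technique gives a computable ball that contains the true transfer function under arbitrary noise independent of the input.

**Keywords:** system identification, model sets, prior information, finite-sample guarantees, periodogram

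## 1. INTRODUCTION

A robust controller is only as reliable as the uncertainty bound from which it is designed. Model-set identification is meant to deliver this bound from data, but its guarantees depend on numbers supplied beforehand, such as an envelope of the impulse response or a noise bound (Helmicki *et al.*, 1991; Milanese and Vicino, 1991). Oishi and Kimura (2002) reduced this prior information to a bound on the memory length $K$. With $N$ data and $d$ parameters, their leave-one-out argument gives a violation probability of about $(d+1)K/N$. They also constructed, for any algorithm, a nonlinear plant that defeats it when the memory bound is dropped.

Even for a linear plant, the memory bound cannot be verified. An echo delayed beyond the end of the record looks like white noise (see Lamperski, 2023, Remark 2), and a slow mode looks like a constant. It would therefore seem that every guarantee has to rest on a guess about the time scale of the plant.

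This paper shows that, for linear plants, no such guess is needed. A linear signal can make a record unrepresentative only by concentrating power in a narrow frequency band. The Fourier coefficient in that band is then nearly Gaussian with a large variance, so it is unlikely to be small. A record with a small Fourier transform thus certifies that it is representative, although it says nothing about $K$. Theorem 1 turns this observation into an algorithm. Theorems 2 and 3 determine the price of not knowing the memory, and Theorem 4 shows that the method cannot be extended to bilinear plants. Theorem 5 bounds the error of the transfer function.

Earlier finite-sample results require independence (Campi, Calafiore and Garatti, 2009), a known dependence range (Zieglmeier *et al.*, 2026), or prior bounds on the system (Campi and Weyer, 2002). The coverage bounds of Barber and Pananjady (2026) and Zhai *et al.* (2026) contain unknown dependence coefficients. The regions of Campi, Ko and Weyer (2009) tolerate unmodelled dynamics but do not bound them. Data-based measures of dependence are available for finite reversible Markov chains (Hsu *et al.*, 2015) and, beyond an unknown sample size, for chains with infinite memory (Alquier and Doukhan, 2026). Lauer (2023) states that the bounds for independent data carry over to all stationary sequences, but the example in Section 4 shows that they do not.

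Two of the ideas used here have precedents. Dixon (1983) bounded a matrix norm from one random probe by a small-ball estimate. The special role of the frequencies $0$ and $\pi$ is known in autocorrelation-robust testing (Preinerstorfer and Pötscher, 2016).

## 2. IDENTIFICATION WITHOUT A MEMORY BOUND

### 2.1. Identification algorithm

Throughout, $d\ge1$ is the model order, $N\ge\max\{4,2d\}$ is even, and $0<\varepsilon\le1$. The letter $C$ denotes absolute constants, whose value may change from line to line.

Let $\xi_{p,k}$, with $p$ in a finite set and $k\in\mathbb Z$, be independent random variables of mean zero and variance one, whose laws depend only on $p$. We call them *sources*. A *linear signal* is a process
$$z_k=\sum_p\sum_{j\ge0}g_{p,j}\,\xi_{p,k-j},\qquad \sum_{p,j}g_{p,j}^2<\infty .$$
We assume that the input $u$ and the output $y$ are linear signals. Their coefficients are unknown and otherwise unrestricted. This covers stable systems $y=Gu+He$ in steady state, of finite or infinite order, in open or closed loop.

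The laws of the sources enter only through two numbers $\kappa,\mu\ge1$ such that
$$\mathrm E(|\xi_{p,k}|-\kappa)_+^2\le N^{-2},\qquad \mathrm E|\xi_{p,k}|^3\le\mu. \tag{1}$$
These describe the shape of a distribution, not the level of a signal. For bounded sources both may be taken as the crest factor. For Gaussian sources one may take $\kappa=2\sqrt{\log N}$ and $\mu=2$. The choice $\kappa=C\log N$, $\mu=C$ covers all log-concave laws.

For $z\in\{y,u\}$ we record $\tilde z_k=z_k+w_{z,k}$, $k=1,\dots,N$. The disturbance $w$ is arbitrary, provided that it is independent of the sources. If $w$ is not identically zero, the sources are assumed to be symmetric.

We use the predictor $\boldsymbol x_k^{\mathrm T}\boldsymbol h$ with $\boldsymbol x_k=[y_{k-1}\ \dots\ y_{k-d}\ \ u_{k-1}\ \dots\ u_{k-d}]^{\mathrm T}$ and $\boldsymbol h=(\boldsymbol h_y,\boldsymbol h_u)$. FIR models correspond to $\boldsymbol h_y=0$. For a fixed model set $(\boldsymbol h,a)$, put
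$$V(\boldsymbol h,a):=\Pr\big(|y_k-\boldsymbol x_k^{\mathrm T}\boldsymbol h|>a\big).$$
By the ergodic theorem, this is the long-run fraction of time for which the plant lies outside the model set.

The algorithm is as follows. With $\bar k:=k-(N+1)/2$, compute for each of the two signals
$$\tilde Z(\omega):=\frac1N\sum_{k=1}^N\tilde z_k\mathrm e^{\mathrm i\omega\bar k},\qquad Q_z:=|\tilde Z(0)|+|\tilde Z(\pi)|,\qquad P_z:=\max_\omega|\tilde Z(\omega)|,$$
$$b_z:=\frac{Q_z}{\varepsilon}+\kappa\,(\log N)\sqrt{\frac d\varepsilon}\;P_z .$$
Let $a(\boldsymbol h):=\max_{d<k\le N}|\tilde y_k-\tilde{\boldsymbol x}_k^{\mathrm T}\boldsymbol h|$ be the largest observed residual. Choose a nominal model $\boldsymbol h$, for example by minimizing $a(\boldsymbol h)$ with a linear program, and report the uncertainty bound
$$\hat a(\boldsymbol h):=a(\boldsymbol h)+(1+\|\boldsymbol h_y\|_1)\,b_y+\|\boldsymbol h_u\|_1\,b_u .$$

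**Theorem 1.** *For all linear signals $u$ and $y$,*
$$\mathrm E\,\sup_{\boldsymbol h}V\big(\boldsymbol h,\hat a(\boldsymbol h)\big)\le C\Big(\varepsilon+\frac{\mu}{\sqrt N}\Big).$$

No property of the dynamics appears in the algorithm or in the guarantee. Because of the supremum, the nominal model may be fitted to the same data by any method.

Noise included in $y$ is covered by the uncertainty bound. Noise included in $w$ is not covered, but it cannot invalidate the bound. In an open-loop experiment with a symmetric i.i.d. input, all noise may be put into $w$. Then $\kappa$ and $\mu$ are known to the experimenter, and the theorem bounds the response of the model error with no quantitative assumption on the plant or the noise.

### 2.2. Proof of Theorem 1

We condition on $w$ and treat it as deterministic. Two published inequalities are used. Both extend to the $L^2$-convergent series below by passage to the limit.

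**(T)** (Talagrand, 1995). Let $F\ge0$ be a convex $\Lambda$-Lipschitz function of independent variables, each ranging over an interval of length $2\kappa$. Then $\Pr(|F-\operatorname{med}F|>t)\le4\exp(-t^2/(16\kappa^2\Lambda^2))$. Integration gives $(\mathrm EF^2)^{1/2}\le\operatorname{med}F+8\kappa\Lambda$, and hence
$$\Pr\big(F<(\mathrm EF^2)^{1/2}-12\kappa\Lambda\sqrt t\big)\le4\mathrm e^{-t}\qquad(t\ge1).$$

**(B)** (Bentkus, 2005). Let $X_j$ be independent centred vectors in dimension one or two whose sum has identity covariance. On every convex set, the law of the sum differs from the standard Gaussian law by at most $C\sum_j\mathrm E\|X_j\|^3$.

Fix a linear signal, and write $z$ also for the vector $(z_1,\dots,z_N)$. Let $G_p(\omega)=\sum_jg_{p,j}\mathrm e^{\mathrm i\omega j}$ and $d\nu=\pi^{-1}\sum_p|G_p|^2d\omega$ on $[0,\pi]$. For $c\in\mathbb R^N$,
$$\operatorname{Var}(c^{\mathrm T}z)=\int_0^\pi|A|^2d\nu,\qquad A(\omega):=\sum_kc_k\mathrm e^{\mathrm i\omega\bar k}.$$
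Divide $[0,\pi]$ into the intervals $I_\ell=[\ell\pi/N,(\ell+1)\pi/N]$, $0\le\ell<N$, with midpoints $\theta_\ell$. Define
$$\chi(\omega):=\min\Big\{1,\frac{N\omega}\pi,\frac{N(\pi-\omega)}\pi\Big\},\qquad s^2:=\max_\ell\int_{I_\ell}\chi^2d\nu .$$
Let $Z(\omega)$ be the counterpart of $\tilde Z(\omega)$ for the undisturbed signal, and put $\sigma_\theta^2:=\mathrm E|Z(\theta)|^2$ for $\theta=0,\pi$. Let $\Pi$ be the orthogonal projection onto the span of $(1,\dots,1)$ and $((-1)^k)_k$.

The first lemma says that $s$ controls every direction except these two.

**Lemma 1.** *If $\Pi c=0$, then $\operatorname{Var}(c^{\mathrm T}z)\le6Ns^2\|c\|^2$.*

**Proof.** Let $\|c\|=1$. Then $\int_0^\pi|A|^2=\pi$ and $\int_0^\pi|A'|^2\le\pi N^2/4$. As in the large sieve (Gallagher, 1967),
$$\sum_\ell\sup_{I_\ell}|A|^2\le\frac N\pi\int_0^\pi|A|^2+2\int_0^\pi|A||A'|\le(1+\pi)N.$$
Since $\chi=1$ on the inner intervals, they contribute at most $(1+\pi)Ns^2$ to the variance. Moreover, $A(0)=A(\pi)=0$ and $|A'|^2\le\sum_k\bar k^2\le N^3/12$. Hence $|A|^2\le(\pi^2N/12)\chi^2$ on the two end intervals. The claim follows from $1+\pi+\pi^2/6<6$. □

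The second lemma says that the data are unlikely to understate $s$ or $\sigma_\theta$.

**Lemma 2.** *Let $t>0$. If $s>0$, then*
$$\Pr(P_z\le ts)\le C(t^2+\mu/\sqrt N).$$
*If $\theta\in\{0,\pi\}$ and $\sigma_\theta>s$, then*
$$\Pr(Q_z\le t\sigma_\theta)\le C(t+\mu/\sqrt N).$$

**Proof.** We first obtain a central limit estimate that is uniform over all filters. (For partial sums of a fixed filter, asymptotic normality is classical; see Ibragimov and Linnik, 1971.)

Let $\theta\in[0,\pi]$, and let $W$ be the real or the imaginary part of $Z(\theta)$. The associated function $A$ satisfies
$$|A(\omega)|=\tfrac12|D(\omega-\theta)\pm D(\omega+\theta)|,\qquad D(x):=\frac{\sin(Nx/2)}{N\sin(x/2)}.$$
We have $|D(x)|\le\min\{1,\pi/(N\operatorname{dist}(x,2\pi\mathbb Z))\}$, and $\operatorname{dist}(\omega+\theta,2\pi\mathbb Z)\ge|\omega-\theta|$ on $[0,\pi]$. Therefore $\sum_\ell\sup_{I_\ell}|A|^{3/2}\le C$.

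Expand $W=\sum_{p,j}\beta_{p,j}\xi_{p,j}$. The Fourier transform of $(\beta_{p,j})_j$ has modulus $|G_pA|$. Put $v_{p,\ell}=\pi^{-1}\int_{I_\ell}|G_pA|^2d\omega$ and $v_\ell=\sum_pv_{p,\ell}$. The inequalities of Hausdorff–Young, Hölder and Minkowski give, in this order,
$$\sum_{p,j}|\beta_{p,j}|^3\le\sum_p\Big(\frac1\pi\int_0^\pi|G_pA|^{3/2}\Big)^2\le\frac1{\sqrt N}\sum_p\Big(\sum_\ell v_{p,\ell}^{3/4}\Big)^2\le\frac1{\sqrt N}\Big(\sum_\ell v_\ell^{3/4}\Big)^2.$$
On the two end intervals $v_\ell\le\operatorname{Var}W$, and on the others $v_\ell\le s^2\sup_{I_\ell}|A|^2$. Thus
$$\sum_{p,j}|\beta_{p,j}|^3\le CN^{-1/2}(\operatorname{Var}W+s^2)^{3/2}. \tag{2}$$

Since $N$ is even, $Z(0)$ is real and $Z(\pi)$ is imaginary. The event $Q_z\le t\sigma_\theta$ confines the corresponding $W/\sigma_\theta$ to a fixed interval of length $2t$. The second claim follows from (2) and (B).

For the first claim, let $\ell$ attain the maximum defining $s$, and let $W_1,W_2$ be the real and imaginary parts of $Z(\theta_\ell)$. They are uncorrelated, because their weight vectors are even and odd under $k\mapsto N+1-k$, which preserves the covariance matrix of $z$. For both of them, $|A|\ge\chi/5$ on $I_\ell$, as the following cases show.

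- If $1\le\ell\le N-2$, then $D(\omega-\theta_\ell)\ge0.9$ and $|D(\omega+\theta_\ell)|\le0.4$, so $|A|\ge1/4$.
- If $\ell=0$, then $|\theta_0\bar k|\le\pi/4$ and $|\omega\bar k|\le\pi/2$. The two values of $|A(\omega)|$ are
$$\frac1N\sum_k\cos(\theta_0\bar k)\cos(\omega\bar k)\ge\frac{D(\omega)}{\sqrt2}\ge\frac{\sqrt2}\pi,$$
$$\frac1N\sum_k\sin(\theta_0\bar k)\sin(\omega\bar k)\ge0.9\cdot\frac2\pi\,\theta_0\,\omega\,\frac{N^2-1}{12}\ge\frac{\chi(\omega)}5 .$$
- If $\ell=N-1$, reflect both frequencies about $\pi/2$. Since $\bar k$ is a half-integer, this exchanges the two sums above.

It follows that $\operatorname{Var}W_1$ and $\operatorname{Var}W_2$ are at least $s^2/25$. After each coordinate is normalized to unit variance, the event $P_z\le ts$ confines $(W_1,W_2)$ to a fixed square of side $10t$. Now (2) and (B) give the first claim. □

We next bound the steady-state excess of the residual,
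$$T(\boldsymbol h,a):=\big(\mathrm E(|y_k-\boldsymbol x_k^{\mathrm T}\boldsymbol h|-a)_+^2\big)^{1/2},$$
which is a deterministic function of $(\boldsymbol h,a)$. Indexing $s$ and $\sigma_\theta$ by the signal, put
$$R_z:=\kappa\sqrt{d\log N}\,(s_z+P_z)+\sigma_{z,0}+\sigma_{z,\pi}+Q_z .$$

**Lemma 3.** *With probability at least $1-C/N$, every $\boldsymbol h$ satisfies*
$$T(\boldsymbol h,a(\boldsymbol h))\le C\big[(1+\|\boldsymbol h_y\|_1)R_y+\|\boldsymbol h_u\|_1R_u\big].$$

**Proof.** Write $\xi=\xi'+\xi''$, where $\xi'$ is $\xi$ clipped to $[-\kappa,\kappa]$ and then centred. By (1), $\operatorname{Var}\xi'\le1$ and $\operatorname{Var}\xi''\le N^{-2}$. Let $z'$ and $z''$ be the parts of $(I-\Pi)z$ generated by $\xi'$ and $\xi''$.

By Lemma 1, the linear map $\xi\mapsto(I-\Pi)z$ has norm at most $\sqrt{6N}s_z$. Hence $\mathrm E\|z'\|^2\le6N^2s_z^2$ and $\mathrm E\|z''\|^2\le6s_z^2$. Outside an event of probability $C/N$, both signals therefore satisfy
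$$\|z'\|\le N^2s_z/2,\qquad\|z''\|\le\sqrt N s_z. \tag{3}$$
Put $f_z:=z'+(I-\Pi)w_z$, and define the deterministic number $\tau_z:=\max\{s_z,\|(I-\Pi)w_z\|/N^2\}$. Parseval's identity gives $\|\tilde z\|\le NP_z$. Since $(I-\Pi)w_z=(I-\Pi)\tilde z-z'-z''$, (3) implies
$$\|f_z\|\le2N^2\tau_z,\qquad\tau_z\le s_z+P_z. \tag{4}$$

For $\alpha=(\alpha_y,\alpha_u)\in\mathbb R^{d+1}\times\mathbb R^{d+1}$, define
$$(\alpha*f)_k:=\sum_z\sum_{j=0}^d\alpha_{z,j}f_{z,k-j}\quad(d<k\le N),\qquad|\alpha|:=\sum_z\|\alpha_z\|_1\tau_z .$$
The same convolution is used for other pairs of signals, and $\|\alpha*f\|\le\sum_z\|\alpha_z\|_1\|f_z\|$. Let $\delta_a$ be the Euclidean distance to the cube $[-a,a]^{N-d}$. It is convex, even and $1$-Lipschitz. As a function of $a$, it is nonincreasing and $\sqrt N$-Lipschitz.

Put $\Phi(\alpha,a):=(\mathrm E\,\delta_a(\alpha*(y',u'))^2)^{1/2}$. We claim that, with probability at least $1-C/N$,
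$$\Phi(\alpha,a)\le\delta_a(\alpha*f)+C\kappa\sqrt{Nd\log N}\,|\alpha|\qquad\text{for all }\alpha\text{ and all }a\ge0. \tag{5}$$
A signal with $\tau_z=0$ has $z'=f_z=0$ and can be omitted. By homogeneity we may then assume $|\alpha|=1$.

For fixed $(\alpha,a)$, the variable $F=\delta_a(\alpha*f)$ is a convex $\sqrt{6N}$-Lipschitz function of $\xi'$. It satisfies $\mathrm EF^2\ge\Phi(\alpha,a)^2$. This is an equality if $w=0$. Otherwise it follows from the symmetry of $\xi'$ and the inequality $2\delta_a(r)^2\le\delta_a(r+r_0)^2+\delta_a(-r+r_0)^2$.

Take an $N^{-2}$-net of $\{|\alpha|=1\}$ with at most $(3N^2)^{2d+2}$ points, and the grid $a\in\{0,1/N,\dots,2N^2\}$. Inequality (T) with $t=Cd\log N$ and a union bound prove (5) at all these points. By (4) and the bound on $\mathrm E\|z'\|^2$, moving to the nearest such point changes $F$ and $\Phi$ by at most $3$. For $a\ge2N^2$ we have $F=0$, while $\Phi$ is nonincreasing in $a$. This proves (5).

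Now take $\alpha_y=(1,-\boldsymbol h_y)$, $\alpha_u=(0,-\boldsymbol h_u)$ and $a=a(\boldsymbol h)$, so that $\delta_a(\alpha*(\tilde y,\tilde u))=0$. Since $\tilde z-f_z=\Pi\tilde z+z''$ and $\|\Pi\tilde z\|\le\sqrt NQ_z$,
$$\delta_a(\alpha*f)\le\sqrt N\sum_z\|\alpha_z\|_1(Q_z+s_z).$$
On the other hand, $z-z'=\Pi z+z''$. Stationarity and Minkowski's inequality give, for every $(\boldsymbol h,a)$,
$$\sqrt{N-d}\;T(\boldsymbol h,a)\le\Phi(\alpha,a)+\sum_z\|\alpha_z\|_1\big(\sqrt N(\sigma_{z,0}+\sigma_{z,\pi})+\sqrt6\,s_z\big).$$
Combining these two estimates with (4), (5) and $N-d\ge N/2$ completes the proof. □

It remains to compare $R_z$ with the computed margin $b_z$. On the event of Lemma 3, Markov's inequality gives
$$\sup_{\boldsymbol h}V(\boldsymbol h,\hat a(\boldsymbol h))\le C\sum_z\min\{1,(R_z/b_z)^2\},$$
with the convention $0/0=0$. Put $\varepsilon_1:=3\sqrt{\varepsilon/\log N}$. Absorbing any $\sigma_{z,\theta}\le s_z$ into the term in $s_z$, we obtain
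$$\frac{R_z}{b_z}\le\varepsilon+\varepsilon_1+\varepsilon_1\frac{s_z}{P_z}+\sum_{\theta:\ \sigma_{z,\theta}>s_z}\varepsilon\frac{\sigma_{z,\theta}}{Q_z}.$$
The squares of the first two terms are at most $C\varepsilon$. For the others, use $\mathrm E\min\{1,X^2\}=\int_0^1\Pr(X^2>v)\,dv$ and Lemma 2:
$$\mathrm E\min\Big\{1,\frac{\varepsilon_1^2s_z^2}{P_z^2}\Big\}\le\frac1N+C\int_{1/N}^1\Big(\frac{\varepsilon_1^2}v+\frac\mu{\sqrt N}\Big)dv,$$
$$\mathrm E\min\Big\{1,\frac{\varepsilon^2\sigma_{z,\theta}^2}{Q_z^2}\Big\}\le C\int_0^1\Big(\frac\varepsilon{\sqrt v}+\frac\mu{\sqrt N}\Big)dv .$$
Both are at most $C(\varepsilon+\mu/\sqrt N)$. The exceptional event of Lemma 3 adds $C/N$, and Theorem 1 follows. □

## 3. DISCUSSION

### 3.1. Size of the margin

The next result shows that the margin is small whenever the gain of the plant happens to be moderate. The gain $\Gamma$ is not given to the algorithm.

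**Theorem 2.** *If $w=0$ and the signal $z$ satisfies $\sum_p|G_p(\omega)|^2\le\Gamma^2$ for all $\omega$, then*
$$\mathrm E\,b_z\le\frac{2\Gamma}{\varepsilon\sqrt N}+C\kappa^2\Gamma\sqrt{\frac{d\log^3N}{\varepsilon N}}. \tag{6}$$

**Proof.** We have $\mathrm E|Z(\omega)|^2\le\Gamma^2/N$, and so $\mathrm EQ_z\le2\Gamma/\sqrt N$. Bernstein's inequality gives $|dZ/d\omega|\le NP_z/2$. Every $\omega\in[0,\pi]$ is within $\pi/(2N)$ of some $\theta_\ell$, so $P_z\le5\max_\ell|Z(\theta_\ell)|$.

Split the sources as in Lemma 3. By Hoeffding's inequality, $\xi'$ contributes at most $C\kappa\Gamma\sqrt{(\log N)/N}$ to the expected maximum. Bounding the maximum by the Euclidean norm shows that $\xi''$ contributes at most $\Gamma/N$. □

For bounded $\Gamma$ and $\|\boldsymbol h\|_1$, a prescribed margin is thus reached when $N$ is of order $1/\varepsilon^2+d/\varepsilon$, up to factors in $\kappa$ and $\log N$ in the second term. The second term is the one familiar from the leave-one-out bound. The first does not involve $d$.

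If $\Gamma$ were known, the first term of (6) could be dropped. Indeed, $s_z$ and $\sigma_{z,\theta}$ are at most $\Gamma/\sqrt N$. Substituting this value in $R_z$ and using $R_z/\sqrt\varepsilon$ in place of $b_z$ would give a violation probability of at most $C(\varepsilon+1/N)$, by Lemma 3.

### 3.2. Optimality of the margin

Without prior information, the first term of (6) is unavoidable. In this subsection and the next, the input is i.i.d. uniform on $[-1,1]$ and $w=0$. An algorithm is any map, possibly randomized, from the record to an FIR model set $(\hat{\boldsymbol h},\hat a)$ of order $d$.

For $\gamma>0$ and $L\ge1$, consider the slow mode
$$q_k:=\gamma\sqrt{3/L}\sum_{j=N+1}^{N+L}u_{k-j}.$$
Each $q_k$ is independent of $u_{k-1},\dots,u_{k-d}$, and $(q_1,\dots,q_N)$ is independent of $u_0,\dots,u_N$. For $1\le k\le N$ we have $\mathrm E(q_k-q_1)^2\le2\gamma^2N/L$. Hence, as $L\to\infty$, the vector $(q_1,\dots,q_N)$ converges in law to $\gamma\zeta\mathbf 1$, where $\zeta$ is standard Gaussian and $\mathbf 1=(1,\dots,1)$. We shall use
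$$\inf_c\Pr(|q_k-c|>\gamma)\ge0.3\ \text{ for large }L,\qquad\Pr(|\zeta|\le t)\ge0.68\,t\ \text{ for }0\le t\le1. \tag{7}$$
Let $\eta_k$ be fair signs and let $e_k$ be standard Gaussian, all independent of one another and of the input. Let $v_k=(1-1/N)v_{k-1}+e_k/N$ be stationary.

**Theorem 3.** *Let $\varepsilon\le1/200$. Suppose that an algorithm satisfies $\mathrm EV(\hat{\boldsymbol h},\hat a)\le\varepsilon$ for all the linear plants $y_k=q_k+\eta_k+v_k$. Then, for the plant $y_k=\eta_k+v_k$, which has $\Gamma^2=2$,*
$$\mathrm E\big(\hat a-a(0)\big)_+\ge\frac1{\sqrt N}\Big(\frac1{400\,\varepsilon}-6\Big).$$

**Proof.** Put $\gamma=1/(200\varepsilon\sqrt N)$. For $r\in\mathbb R^N$, let $\psi(r)$ be the probability that $\hat a\le1+\gamma$ when the output record is $r+\eta+v$. This function is continuous, because $v$ has a nondegenerate Gaussian law.

The variables $\sqrt{2N-1}\,v_1,e_2,\dots,e_N$ are independent and standard Gaussian. Adding $c\mathbf 1$ to $v$ shifts them by a vector of squared length $(3N-2)c^2$. The Cauchy–Schwarz inequality applied to the likelihood ratio therefore gives $\psi(0)^2\le\mathrm e\,\psi(c\mathbf 1)$ for $|c|\le(3N)^{-1/2}$.

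Suppose that $\psi(0)\ge1/2$. For the plant with the slow mode, (7) yields
$$\lim_{L\to\infty}\Pr(\hat a\le1+\gamma)=\mathrm E\,\psi(\gamma\zeta\mathbf 1)\ge\frac{0.68}{4\mathrm e\,\gamma\sqrt{3N}}>7\varepsilon .$$
The residual of any fixed FIR model is $\eta_k$ plus an independent term. By (7), this term exceeds $\gamma$ in modulus with probability at least $0.3$, and $\eta_k$ has the same sign with probability $1/2$. So $V(\boldsymbol h,a)\ge0.15$ for all $\boldsymbol h$ and all $a\le1+\gamma$. For large $L$ this gives $\mathrm EV>\varepsilon$, a contradiction.

Hence $\psi(0)<1/2$, and $\mathrm E(\hat a-1)_+\ge\gamma/2$ for the plant $y=\eta+v$. For this plant, $a(0)\le1+\max_k|v_k|$. The sequence $(1-1/N)^{1-k}v_k$, $1\le k\le N$, is a martingale with final variance at most $(1+\mathrm e^2)/N$. Doob's inequality gives $\mathrm E\max_k|v_k|\le6/\sqrt N$, which completes the proof. □

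To compare the two bounds, let $a^*\le a(0)$ be the minimum of $a(\boldsymbol h)$ over FIR models with $\|\boldsymbol h\|_1\le1$. Take $\kappa=2\sqrt{\log N}$ and $\mu=2$, which covers the three sources above. Consider the algorithms with $\mathrm EV\le\varepsilon$ for all linear plants, and let
$$C/\sqrt N\le\varepsilon\le1/(Cd\log^5N).$$
Theorems 1–3 show that the smallest worst-case value of $\mathrm E(\hat a-a^*)_+$ over the plants with $\Gamma^2\le2$ equals $1/(\varepsilon\sqrt N)$ up to absolute constants. Theorem 3 also shows that a violation probability $o(N^{-1/2})$ forces an unbounded excess. Thus $N^{-1/2}$ replaces the leave-one-out rate $N^{-1}$ when the memory is unknown.

### 3.3. Necessity of the remaining assumptions

Linearity fails as soon as the slow mode multiplies the input, and then more data no longer help.

**Theorem 4.** *Let $\varepsilon\le1/20$ and $\sigma>0$. Suppose that an algorithm satisfies $\mathrm EV(\hat{\boldsymbol h},\hat a)\le\varepsilon$ for all the bilinear plants $y_k=q_ku_{k-1}+\sigma e_k$. Then, however large $N$ and however small $\sigma$ may be, there is a plant $y_k=cu_{k-1}+\sigma e_k$ with $|c|\le1$ for which*
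$$\Pr\big(\hat a>1/(40\varepsilon)\big)>1/2 .$$

**Proof.** Put $\gamma=1/(20\varepsilon)\ge1$. Let $\psi(r)$ be the probability that $\hat a\le\gamma/2$ when the output record is $r_ku_{k-1}+\sigma e_k$. Again $\psi$ is continuous. If the conclusion fails, then $\psi(c\mathbf 1)\ge1/2$ for all $|c|\le1$. By (7), the bilinear plant then has
$$\lim_{L\to\infty}\Pr(\hat a\le\gamma/2)\ge0.34/\gamma=6.8\,\varepsilon .$$
Condition on $u_{k-1},\dots,u_{k-d}$ and $e_k$, and use $\Pr(|u_{k-1}|\ge1/2)=1/2$. By (7), $V(\boldsymbol h,a)\ge0.15$ for all $\boldsymbol h$ and all $a\le\gamma/2$. Hence $\mathrm EV>\varepsilon$ for large $L$, a contradiction. □

Steady state is needed too, since a plant started at rest can conceal any response behind a delay of $N$ steps.

Finally, noise that the bound is to cover needs a shape condition such as (1). Let an i.i.d. noise take each of the values $\pm M$ with probability $1/(2L)$ and be zero otherwise, and let $y$ be its moving sum over $L$ steps. As $L\to\infty$, the probability that no impulse affects the record tends to $1/\mathrm e$. Yet $\Pr(|y_k|\ge M)\ge1/\mathrm e$, and $M$ is arbitrary.

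### 3.4. A model set containing the true transfer function

Theorem 1 concerns the operating conditions of the experiment. Lemmas 1 and 2 also give a statement about the plant itself.

Let the input be i.i.d., symmetric and bounded by one, with variance $\kappa^{-2}$, and let it be recorded exactly for $1-N\le k\le N$. Let $\tilde y=Gu+w$, where $G(\lambda)=\sum_{j\ge0}g_j\lambda^j$ has square-summable coefficients and $\lambda$ is the delay operator. The noise $w$ is arbitrary but independent of $u$. Consider the correlation estimate
$$\hat G(\lambda):=\sum_{j=0}^N\Big(\frac{\kappa^2}N\sum_{k=1}^N\tilde y_ku_{k-j}\Big)\lambda^j .$$

**Theorem 5.** *Let $0<\rho\le1-(\log N)/N$. With probability at least $1-C(\varepsilon+\kappa/\sqrt N)$,*
$$\max_{|\lambda|\le\rho}|G(\lambda)-\hat G(\lambda)|\le\frac{C\kappa^3\log N}{\sqrt{1-\rho}}\Big(\frac{Q_y}\varepsilon+\frac{P_y}{\sqrt\varepsilon}\Big).$$

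**Proof.** Condition on $w$. The only source is $\xi=\kappa u$, and (1) holds with $\mu=\kappa$. Put $S:=s_y+\sigma_{y,0}+\sigma_{y,\pi}$. By Lemma 2, $S\le3(Q_y/\varepsilon+P_y/\sqrt\varepsilon)$ with the stated probability. By Lemma 1, the undisturbed output record is $M\xi$ for an operator with $\|M\|\le\sqrt{6N}S$.

We have $\mathrm E\hat G(\lambda)=\sum_{j\le N}g_j\lambda^j$. Since $\|g\|_2\le\kappa\|M\|$ and $\rho^N\le1/N$, the bias is at most $C\kappa S/\sqrt{1-\rho}$.

For $|\lambda|=\rho$, write $\hat G(\lambda)=(\kappa/N)(M\xi+w)^{\mathrm T}B\xi$, where $(B\xi)_k=\sum_{j=0}^N\lambda^j\xi_{k-j}$. Then
$$\|B\|\le\frac1{1-\rho},\qquad\|B\|_F^2\le\frac N{1-\rho},\qquad\|B^{\mathrm T}w\|\le\frac{NP_w}{\sqrt{1-\rho}},$$
where $P_w$ is the maximal modulus of the normalized Fourier transform of $w$. Apply Hoeffding's inequality to $M\xi$ on the grid used in Theorem 2. This gives $P_w\le P_y+C\kappa S\sqrt{\log N}$ with probability at least $1-C/N$.

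The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, with probability at least $1-C\mathrm e^{-t}$, a form $\xi^{\mathrm T}H\xi$ is within $C\kappa^2(\|H\|_F\sqrt t+\|H\|t)$ of its mean. Apply it to $H=M^{\mathrm T}B$, and apply Hoeffding's inequality to $w^{\mathrm T}B\xi$, with $t=C\log N$. Since $N(1-\rho)\ge\log N$, we obtain
$$|\hat G(\lambda)-\mathrm E\hat G(\lambda)|\le C\kappa^3(S+P_y)(\log N)/\sqrt{1-\rho}$$
at $8N$ equally spaced points of the circle $|\lambda|=\rho$, with probability at least $1-C/N$. The difference is a polynomial of degree $N$. Bernstein's inequality and the maximum principle extend the bound to the disc at the cost of a factor of two. □

For a plant of finite gain, Gaussian noise of bounded spectrum and fixed $\varepsilon$, the radius tends to zero in probability even with $\rho=1-(\log^4N)/N$. A controller that satisfies the small-gain condition for this ball on $|\lambda|\le\rho$ leaves no closed-loop pole of modulus $1/\rho$ or more.

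This falls short of stability, and $\rho=1$ cannot be reached. A sufficiently delayed slow mode with small $\gamma$ changes the law of a record with Gaussian noise arbitrarily little, while its static gain $\gamma\sqrt{3L}$ is arbitrarily large.

## 4. EXAMPLE

The mechanism can be followed in closed form for the plant $y_k=u_{k-1}+\eta_k+q_k$ and the nominal model $y_k=u_{k-1}$. Let $L\to\infty$. The impulse-response coefficients of the slow mode then tend to zero, so a preliminary pulse test does not reveal it. The recorded residuals are $\eta_k+\gamma\zeta$, whereas a residual in later operation is $\eta+\gamma\zeta'$ with $\zeta'$ independent of $\zeta$.

The largest recorded residual is at most $1+\gamma|\zeta|$. It is exceeded whenever $|\zeta'|>|\zeta|$ and $\eta$ has the sign of $\zeta'$. Without a margin, the violation probability is therefore at least $1/4$, for every $N$ and every subsampling interval.

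The proposed algorithm sees the slow mode through the sample mean. As $N\to\infty$, $Q_y$ tends to $\gamma|\zeta|$, and the reported bound is asymptotically at least $1+\gamma|\zeta|(1+1/\varepsilon)$. The limiting violation probability is thus at most
$$\Pr\big(|\zeta'|>(1+1/\varepsilon)|\zeta|\big)=\frac2\pi\arctan\frac\varepsilon{1+\varepsilon}<0.64\,\varepsilon$$
for every $\gamma$. If the slow mode is absent, the margin tends to zero by Theorem 2.

## 5. CONCLUSION

For linear plants in steady state, the prior bound on the memory can be replaced by two statistics of the periodogram. The resulting guarantee is non-asymptotic and uniform over all dynamics. Its price is a margin of order $1/(\varepsilon\sqrt N)$, which no algorithm can avoid, and no vanishing margin exists for bilinear plants. The absolute constants can be traced through the proofs but have not been optimized, and sharper values would be needed for use with short records.
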